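# Best m-term Approximation by Restricted Wavelets and Boundary Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restrict a compactly supported orthonormal tensor product wavelet basis of $L_2(\mathbb R^d)$, $d\ge2$, to a bounded open set $\Omega$, and let $1<p<\infty$. We ask whether rates of best $m$-term approximation in $L_p(\Omega)$ still characterize Besov regularity. For Hölder continuous wavelets the answer is negative on every set with $C^1$ boundary. For convex $C^2$ bodies of positive curvature, axis-parallel boxes and a class of planar convex sets, we determine all the approximation spaces $\mathcal A^r_q$. They consist of restrictions from $\mathbb R^d$ and explicit boundary layers. For these sets and sufficiently smooth wavelets, a geometric criterion decides how much smoothness, measured by differences, follows from a given rate. The Besov characterization holds on every tilted rectangle and fails on almost every axis-parallel one. On the unit disc exactly five sixths of the expected smoothness remain.

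## 1 Introduction

Let $\Phi=(\psi_\lambda)_\lambda$ be a compactly supported orthonormal wavelet basis of $L_2(\mathbb R^d)$. For an open set $\Omega$ and $1<p<\infty$ we put
$$\sigma_m(f,\Phi)_{L_p(\Omega)}:=\inf\Big\{\Big\|f-\sum_{\lambda\in\Lambda}c_\lambda\psi_\lambda\Big\|_{L_p(\Omega)}:\ \#\Lambda\le m,\ c_\lambda\in\mathbb C\Big\}.$$
The space $\mathcal A^r_q(L_p(\Omega),\Phi)$ consists of all $f\in L_p(\Omega)$ for which the numbers $(m+1)^{r-1/q}\sigma_m(f,\Phi)_{L_p(\Omega)}$, $m\ge0$, form a sequence in $\ell_q$. If the wavelets belong to $C^M$ with $M>s>0$, the theorem of DeVore, Jawerth and Popov [6], see also [5], states that
$$\mathcal A^{s/d}_\tau(L_p(\mathbb R^d),\Phi)=B^s_{\tau,\tau}(\mathbb R^d),\qquad \frac1\tau=\frac sd+\frac1p. \tag{1}$$

On a bounded set $\Omega$, Hansen and Sickel [9], following Dahlke, Novak and Sickel [4], restrict both the wavelets and the function spaces to $\Omega$. They obtain sharp orders for the widths of Besov and Lizorkin-Triebel classes, and these orders do not depend on the shape of $\Omega$. Restriction also preserves one half of (1):
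$$B^s_{\tau,\tau}(\Omega)\hookrightarrow\mathcal A^{s/d}_\tau(L_p(\Omega),\Phi). \tag{2}$$
Our subject is the other half. *Which functions can be approximated at a given rate by the restricted wavelets, and how smooth must they be?*

Here the shape and even the position of $\Omega$ matter. The support of a wavelet may meet $\Omega$ in a long thin set, so that a single term represents an anisotropic boundary layer. We show that this makes (2) strict on every $C^1$ domain. The main work goes into proving that, for three classes of convex sets, these layers are the only new phenomenon.

The inverse theorems known to us concern other systems. On $\mathbb R^d$, Bernstein inequalities for the redundant system of scaling functions are due to [6] and Jia [11]. Domínguez, Seeger, Street, Van Schaftingen and Yung [7] describe the spaces $\mathcal A^r_q(L_p(\mathbb R^d),\Phi)$ by smoothness conditions. On domains, Besov spaces are characterized by bases modified near the boundary, see Cohen, Dahmen and DeVore [2].

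Unmodified restrictions are used numerically by Coppé and Huybrechs [3]. For splines on a single level, the instability caused by small intersections with $\Omega$ is well known [10]. The closest predecessor of our method is the work of Mößner and Reif [15], who obtain stable bases on one level by selecting B-splines and normalizing them in $L_p(\Omega)$. We use this idea, but have to control cancellation among arbitrarily many levels. We know of no earlier description of the approximation spaces of the restricted system.

Section 2 presents the main results. Section 3 states the coefficient estimate behind them, and Section 4 contains the proofs.

### Notation

Throughout, $d\ge2$ and $1<p<\infty$. The constants in $\lesssim$ and $\asymp$ may depend on $\Omega$, $\Phi$ and the fixed parameters. Boxes and cubes are open and axis-parallel. Dyadic cubes of level $j$ have side $2^{-j}$, and always $j\ge0$. For a bounded convex set $K$, let $|K|$ be its volume and $w_i(K)$ the length of its projection onto the $i$-th axis. We write
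$$D(K):=\max_i w_i(K),\qquad \rho(K):=\min_i w_i(K).$$

Let $\phi$ be a real, Hölder continuous, compactly supported orthonormal scaling function on $\mathbb R$, with wavelet $\psi$. After a shift,
$$\phi=\sum_{l=0}^Lh_l\,\phi(2\cdot-l),\qquad \psi=\sum_{l=0}^L(-1)^lh_{L-l}\,\phi(2\cdot-l),\qquad h_0h_L\ne0. \tag{3}$$
Here $L\ge3$ is odd, and both functions vanish outside $(0,L)$. The system $\Phi$ is the associated inhomogeneous isotropic tensor product basis. For $\mu=(j,k)\in\mathbb N_0\times\mathbb Z^d$ we put $j(\mu):=j$ and
$$\phi_\mu(x):=\prod_{i=1}^d\phi(2^jx_i-k_i),\qquad S_\mu:=2^{-j}\big(k+(0,L)^d\big),\qquad \Omega_\mu:=\Omega\cap S_\mu .$$
Let $\nabla:=\{\mu:\Omega_\mu\neq\emptyset\}$. For $\mu\in\nabla$ we set $\tilde\phi_\mu:=\phi_\mu/\|\phi_\mu\|_{L_p(\Omega)}$. The denominator is positive by Lemma 1 below.

For $t>0$ and an integer $M>t$, we define $B^t_{\tau,\tau}(\mathbb R^d)$ by the quasi-norm
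$$\|F\|_{L_\tau}+\Big(\sum_{n\ge0}2^{nt\tau}\sup_{|h|\le2^{-n}}\|\Delta_h^MF\|_{L_\tau}^\tau\Big)^{1/\tau},$$
and $B^t_{\tau,\tau}(\Omega)$ by restriction. If $t>d(1/\tau-1)_+$, as in (1), these are the Fourier-analytic spaces used in [9], see [18, 2.5.12].

We use three standard facts, in which $\ell_{\tau,q}$ is the Lorentz sequence space.

* **(A)** A function lies in $\mathcal A^r_q(L_p(\mathbb R^d),\Phi)$ if and only if its coefficients in the $L_p$-normalized basis lie in $\ell_{\tau,q}$, where $1/\tau=r+1/p$. See [5, 8].
* **(B)** For any dictionary, $f\in\mathcal A^r_q$ if and only if $f=\sum_{n\ge0}g_n$, where $g_n$ has $O(2^n)$ terms and $(2^{nr}\|g_n\|)_n\in\ell_q$. See [16].
* **(C)** For the unit vectors and $\tau<u$, one has $\mathcal A_q^{1/\tau-1/u}(\ell_u)=\ell_{\tau,q}$. See [16].

In each case the natural quasi-norms are equivalent.

## 2 The approximation spaces of the restricted system

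### 2.1 Best m-term approximation on smooth domains

**Theorem 1.** *Let $\Omega$ be bounded and open with $C^1$ boundary, and let $(\varepsilon_m)_{m\ge0}$ be any sequence of positive numbers. There is an $f\in L_p(\Omega)$ such that $\sigma_m(f,\Phi)_{L_p(\Omega)}\le\varepsilon_m$ for all $m$, but*
$$f\notin B^s_{\tau,\tau}(\Omega)\qquad\text{whenever}\quad s>0,\quad \frac1\tau=\frac sd+\frac1p.$$

**Remark 1.** Let $\phi\in C^1$. By (1), no extension of $f$ can be approximated in $L_p(\mathbb R^d)$ at any algebraic rate. On $\Omega$ itself the same wavelets approximate $f$ as fast as we please.

### 2.2 Boundary layers

**Definition 1.** A nonempty bounded open convex set $\Omega$ is *admissible* if it is of one of the following types.

(a) Its boundary is $C^2$ and has positive Gaussian curvature.

(b) It is a box.

(c) $d=2$, and no boundary point lies on both a horizontal and a vertical supporting line.

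Type (c) includes all planar convex $C^1$ domains, all convex polygons with only obtuse angles, and all *tilted* rectangles, meaning those whose sides are not parallel to the axes.

**Definition 2.** An index $\mu\in\nabla$ of level $j$ is *long* if $D(\Omega_\mu)\ge2^{-j-1}$, and *short* otherwise. We denote by $\Gamma$ the set of long indices for which $\Omega_\mu$ lies within distance $2^{-j-1}$ of a single face of $S_\mu$.

By (3), $\psi$ is a nonzero multiple of $\phi$ on each of the intervals $(0,\frac12)$ and $(L-\frac12,L)$. Consequently:
$$\text{if $\Omega_\mu$ lies within $2^{-j-1}$ of a face of $S_\mu$, then $\phi_\mu|_\Omega$ is a multiple of one restricted wavelet.} \tag{4}$$

**Theorem 2.** *Let $\Omega$ be admissible, $r>0$, $0<q\le\infty$ and $1/\tau=r+1/p$. Then $f\in\mathcal A^r_q(L_p(\Omega),\Phi)$ if and only if*
$$f=F|_\Omega+\sum_{\mu\in\Gamma}b_\mu\tilde\phi_\mu,\qquad F\in\mathcal A^r_q(L_p(\mathbb R^d),\Phi),\quad b\in\ell_{\tau,q}(\Gamma). \tag{5}$$
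*The series converges unconditionally in $L_p(\Omega)$. The infimum of $\|F\|_{\mathcal A^r_q}+\|b\|_{\ell_{\tau,q}}$ over all representations (5) is an equivalent quasi-norm.*

**Remark 2.** (i) In the situation of (1), the approximation space on $\Omega$ is therefore $B^s_{\tau,\tau}(\Omega)$ plus the $\ell_\tau$-sums of normalized boundary layers.

(ii) Admissibility excludes, for example, triangles and nonconvex sets. We do not claim (5) for them.

### 2.3 Embeddings into Besov spaces

**Theorem 3.** *Let $\Omega$ be admissible, $s>0$, $1/\tau=s/d+1/p$ and $0<\theta\le1$. Suppose $\phi\in C^M$ for an integer $M>s$. Then*
$$\mathcal A^{s/d}_\tau(L_p(\Omega),\Phi)\hookrightarrow B^{\theta s}_{\tau,\tau}(\Omega) \tag{6}$$
*if and only if there is a constant $C$ such that*
$$|Q\cap\Omega|\le C\,\rho(Q\cap\Omega)^{\theta d}\qquad\text{for all dyadic cubes $Q$ meeting $\Omega$.} \tag{7}$$

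Condition (7) involves neither $p$, nor $s$, nor the wavelet. For $\theta=1$ it decides whether the two spaces in (2) coincide.

**Corollary 1.** *Let $s,\tau,\phi$ be as in Theorem 3.*

(i) *For $\Omega=\prod_i(a_i,b_i)$, the spaces in (2) coincide, with equivalent quasi-norms, if and only if the nonzero fractional parts of the numbers $-2^ja_i$ and $2^jb_i$, $j\ge0$, $1\le i\le d$, are bounded away from zero. This holds for rational endpoints and fails for almost every box.*

(ii) *They coincide for every polygon of type (c) without horizontal or vertical sides, in particular for every tilted rectangle.*

### 2.4 The loss of smoothness on balls

We put
$$\theta_d:=\frac12+\frac1d-\frac1d\max_{1\le n\le d}\frac{n-d/2}{2^n-1}. \tag{8}$$
Thus $\theta_2=5/6$, $\theta_3=16/21$ and $\theta_4=5/7$.

**Theorem 4.** *Let $s,\tau,\theta,\phi$ be as in Theorem 3, and let $\Omega$ be a Euclidean ball.*

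(i) *The embedding (6) holds if $\theta\le\frac{d+1}{2d}$ and fails if $\theta>\theta_d$.*

(ii) *For each radius and almost every centre, (6) holds for all $\theta<\theta_d$.*

(iii) *For the unit disc centred at the origin of $\mathbb R^2$, (6) holds if and only if $\theta\le5/6$.*

**Remark 3.** The endpoint $\theta=\theta_d$ is left undecided in (ii).

## 3 Decay of the coefficients

The restricted system is linearly dependent, so the coefficients of an $m$-term sum cannot be bounded by its norm. They can be bounded after rewriting the sum with a comparable number of terms.

**Theorem 5.** *Let $\Omega$ be admissible. There is a constant $C$ such that every linear combination $g$ of $m$ functions $\phi_\mu$, of arbitrary levels, can be written on $\Omega$ as*
$$g=\sum_{\mu\ \mathrm{long}}b_\mu\tilde\phi_\mu,\qquad \#\operatorname{supp}b\le Cm,\qquad \|b\|_{\ell_{p,\infty}}\le C\|g\|_{L_p(\Omega)}. \tag{9}$$

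**Remark 4.** By (3), the same holds for $m$-term sums from $\Phi$. For $\tau<p$ we obtain the Bernstein inequality $\|b\|_{\ell_\tau}\lesssim m^{1/\tau-1/p}\|g\|_{L_p(\Omega)}$.

## 4 Proofs

### 4.1 Local properties of the scaling function

Let $V_j$ be the space of all sums $\sum_kc_k\phi_{j,k}$. A coefficient $c_k$ is *active* on a dyadic cube $Q$ of level $j$ if $Q\subset S_{j,k}$. The next lemma also holds for $d=1$. Part (i) is the local linear independence of Meyer [14] and Lemarié and Malgouyres [12]. We include a proof.

**Lemma 1.** *Let $v\in V_j$.*

(i) *The coefficients active on a dyadic cube $Q$ of level $j$ are bounded by $C\|v\|_{L_\infty(Q)}$.*

(ii) *For each $\delta>0$ there is a $c>0$, independent of $v$ and $j$, such that*
$$\big|\{x\in P:|v(x)|<c\|v\|_{L_\infty(P)}\}\big|\le\delta|P|$$
*for every product $P$ of dyadic intervals of lengths at most $2^{-j}$.*

**Proof.** *Step 1.* Let $d=1$. Refinement maps the $L$ coefficients active on $(0,1)$ to the $L$ coefficients active on a given half of this interval. If this map were singular, some nontrivial combination of $L$ consecutive functions $\phi(2\cdot-l)$ would be orthogonal to all $\phi(\cdot-k)$. It would then be a finite combination of the $\psi(\cdot-k)$. By (3), its first and last nonzero coefficients would be at least $L$ places apart, which is impossible.

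By tensorization, the refinement maps are invertible in every dimension. Suppose $v$ vanishes on a nonempty open subset of $Q$. By orthogonality, all coefficients active on a sufficiently fine cube well inside that subset vanish. Hence so do those active on $Q$. This gives (i) by finite dimensionality.

*Step 2.* Let $X:=V_0|_{(0,1)^d}$, with the uniform norm. Suppose $0\ne v\in X$ vanishes on a set of positive measure. Restrict $v$ to dyadic cubes shrinking to a density point of that set, rescale, and normalize. Step 1 shows that normalization is possible. We obtain unit vectors of $X$ whose zero sets have measure tending to one. A subsequential limit vanishes almost everywhere, a contradiction.

Thus nonzero elements of $X$ are nonzero almost everywhere. Compactness of the unit sphere gives (ii) for $X$. Rescaling each coordinate turns $v|_P$ into an element of $X$. ∎

By (ii), the cube in (i) may be replaced by any subset of comparable measure. In particular $\|\phi\|_{L_u(J)}\asymp1$ for intervals $J\subset(0,L)$ with $|J|\gtrsim1$. Moreover, for fixed $A>0$ and $0<u\le\infty$,
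$$\|\phi\|_{L_u(0,w)}\asymp w^{1/u}\|\phi\|_{L_\infty(0,Aw)},\qquad 0<w\le L. \tag{10}$$
The analogous estimate holds at the endpoint $L$.

### 4.2 Proof of Theorem 1

*Step 1.* Let $0<\delta\le1/4$, and let $x^\delta$ maximize $\delta x_1+x_d$ on $\overline\Omega$. For each $j$ choose $k\in\mathbb Z^d$ such that $\xi:=2^jx^\delta-k$ satisfies $\delta\le\delta\xi_1+\xi_d<2\delta$ and $|\xi|\le C(\delta)$. Put $\mu=(j,k)$ and $y=2^jx-k$.

By maximality, $y_d<2\delta$ on $\Omega_\mu$, so (4) applies. Let $B$ be the box given by $y\in(0,\frac14)^{d-1}\times(-1,\frac\delta2)$. On $B$ we have $\delta y_1+y_d\le3\delta/4$. Since $\partial\Omega$ is $C^1$, it follows that $B\subset\Omega$ for large $j$. From (10) we get
$$\|\tilde\phi_\mu\|_{L_\tau(B\cap S_\mu)}\gtrsim(\delta2^{-jd})^{1/\tau-1/p}=\delta^{s/d}2^{-js}.$$

Let $h=-\delta2^{-j}e_d$ and suppose $M\delta<1$. For $x\in B\cap S_\mu$, the points $x+h,\dots,x+Mh$ lie in $B\setminus S_\mu$. Hence every function $F$ equal to $\alpha\tilde\phi_\mu$ on $B$ satisfies
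$$|h|^{-s}\|\Delta_h^MF\|_{L_\tau}\gtrsim|\alpha|\,\delta^{-s(1-1/d)}, \tag{11}$$
with a constant independent of $\delta$ and $j$.

*Step 2.* For $n\ge1$ put $\alpha_n=2^{-n}\min(\frac14,\varepsilon_0,\dots,\varepsilon_{n-1})$ and $\delta_n=\alpha_n^n$. The outer normals at the points $x^{\delta_n}$ are distinct, differ from $e_d$, and tend to $e_d$. Hence each of these points is isolated from the others. We can therefore choose the levels in Step 1 so large that the sets $B_n\cup S_{\mu_n}$ are pairwise disjoint.

Let $f=\sum_n\alpha_n\tilde\phi_{\mu_n}$. Then $\sigma_m(f,\Phi)_{L_p(\Omega)}\le\sum_{n>m}\alpha_n\le\varepsilon_m$. For every $s>0$ we have $\alpha_n\delta_n^{-s(1-1/d)}\to\infty$. By (11), no extension of $f$ lies in $B^s_{\tau,\tau}(\mathbb R^d)$. ∎

### 4.3 The geometry of admissible sets

From now on $\Omega$ is admissible. A *grid cube* of level $j$ is a dyadic cube of that level or one of the cubes $S_{j,k}$. A grid cube $S$ is *$\eta$-long* if $D(S\cap\Omega)\ge\eta2^{-j}$. An index $\nu\in\nabla$ is a *child* of $\mu$ if $j(\nu)=j(\mu)+1$ and $S_\nu\subset S_\mu$.

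**Lemma 2.** (i) *For each $\eta>0$ there is a $c_\eta\in(0,1]$ with the following property. For every $\eta$-long grid cube $S$ of level $j$ there is a box $B\subset\Omega$ with*
$$\rho(B)\ge c_\eta2^{-j},\qquad w_i(B\cap S)\ge c_\eta\,w_i(\Omega\cap S),\quad i=1,\dots,d.$$

(ii) *Let $\mu_0,\mu_1,\dots$ be a finite or infinite chain of short indices, each a child of its predecessor. The number of different sets $\Omega_{\mu_n}$ is bounded independently of the chain.*

**Proof.** Each level contains only finitely many grid cubes meeting $\Omega$. We may therefore consider only small cubes, and only those meeting $\partial\Omega$.

*Step 1. Proof of (i).* Let $\ell$ be the side of $S$, and put $K=S\cap\Omega$ and $w_i=w_i(K)$. For type (b) take $B=\Omega$.

For type (c), every tangent cone contains a coordinate direction in its interior. By compactness, after reflecting or exchanging the axes, $\Omega$ is given in the concentric cube $3S$ by $x_2<\gamma(x_1)$. Here $\gamma$ is concave with a uniformly bounded Lipschitz constant. Let $b$ be the height of the bottom of $S$, and let $I$ be the first projection of $K$. If $w_1<\ell$, then $\gamma=b$ at an endpoint of $I$. So $w_2\lesssim w_1$ in all cases, and hence $w_1\gtrsim\ell$. By concavity, $\gamma-b\ge w_2/3$ on the middle third $J$ of $I$. Take $B=J\times(b-\ell,b+w_2/3)$.

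For type (a), write $\Omega=\{G<0\}$ near $\partial\Omega$, where $G\in C^2$ has a uniformly positive definite Hessian. Let $z$ minimize $G$ on $\overline S$, and put $\varepsilon=-G(z)>0$ and $u_i=|\partial_iG(z)|$. Minimality gives $\partial_iG(z)(x_i-z_i)\ge0$ on $\overline S$ for each $i$. Therefore
$$G(x)+\varepsilon\asymp\sum_i\big(u_i|x_i-z_i|+|x_i-z_i|^2\big),\qquad x\in\overline S.$$
It follows, whether or not $S$ is $\eta$-long, that
$$w_i\asymp\min\big(\ell,\ \varepsilon/u_i,\ \sqrt\varepsilon\big),\qquad |K|\asymp w_1\cdots w_d. \tag{12}$$
For an $\eta$-long cube this implies $\varepsilon\gtrsim\ell^2$. If $c$ is small, Taylor's formula shows that the box
$$B=\Big\{x:\ |x_i-z_i|<c\ell\ \text{ and }\ \partial_iG(z)(x_i-z_i)<\frac{\varepsilon}{2d}\ \text{ for all }i\Big\}$$
lies in $\Omega$. By (12) it has the required side lengths.

*Step 2. Preparations for (ii).* Put $K_n=\Omega_{\mu_n}$, $j_n=j(\mu_n)$ and $D_n=D(K_n)<2^{-j_n-1}$. If $K_{n+1}\ne K_n$, some hyperplane $x_i=a$ containing a face of $S_{\mu_{n+1}}$ meets $K_n$. We call this a *cut* in direction $i$ at step $n$. Since $a\in2^{-j_n-1}\mathbb Z$, no such cut occurs if the $i$-th projection of $K_n$ has an endpoint in $2^{-j_n}\mathbb Z$.

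For type (b) this excludes all cuts. For type (c), in the coordinates of Step 1, each $K_n$ reaches the bottom of its cube. So there are no cuts in direction 2. One cut in direction 1 creates an endpoint on the grid, after which the set remains unchanged.

*Step 3. Type (a).* Suppose cuts in one direction occur at steps $n_1<\dots<n_k$, $k\ge2$. The first two hyperplanes are distinct and both meet $K_{n_1}$. Hence $2^{-j_{n_2}-1}\le D_{n_1}$, and so
$$D_{n_k}\le2^{2-k}D_{n_1}. \tag{13}$$

Let $z^n$ and $\varepsilon_n$ belong to $S_{\mu_n}$ as in Step 1. Let $A_n$ be the set of $i$ for which $\partial_iG$ has no zero on $\overline{K_n}$. These sets increase with $n$. If $i\in A_n$, then $z^n_i$ is a common endpoint of the $i$-th projections of $S_{\mu_n}$ and $K_n$. Thus there is no cut in direction $i$. Moreover $z^{n+1}_i=z^n_i$, since both numbers lie in $2^{-j_n-1}\mathbb Z$ and differ by at most $D_n$.

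If a cut occurs at step $n$, there is consequently an $i\notin A_n$, and $|\partial_iG(z^n)|\lesssim D_n$. One of the points $z^n\pm2D_ne_i$ lies in $\overline{S_{\mu_n}}\setminus\overline{K_n}$, and $G\ge0$ there. Together with (12), this gives $\varepsilon_n\asymp D_n^2$.

Now let cuts occur at steps $n<n'$ with $D_{n'}\le\delta D_n$, where $\delta$ is a small constant. Then $\varepsilon_{n'}\le\varepsilon_n/2$, and convexity yields
$$D_n^2\lesssim G(z^{n'})-G(z^n)\le D_n\sum_{i\notin A_n}|\partial_iG(z^{n'})|.$$
So $|\partial_iG(z^{n'})|\gtrsim D_n$ for some $i\notin A_n$. The oscillation of $\partial_iG$ on $K_{n'}$ is $O(\delta D_n)$, hence $i\in A_{n'}$. The sets $A_n$ can grow at most $d$ times. By (13), the number of cuts is bounded. ∎

Let $S$ and $B=\prod_iJ_i$ be as in Lemma 2(i). Let $I_i$ be the projections of $S\cap\Omega$, with lengths $w_i$. The part of $J_i$ inside the $i$-th side of $S$ is contained in $I_i$. This has the following consequence.

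**(E)** *If $w_i<c_\eta2^{-j}$, then $I_i$ shares an endpoint with the $i$-th side of $S$, and $J_i$ extends at least $c_\eta2^{-j}-w_i$ beyond this endpoint.*

For $S=S_\mu$ we put $a_\mu:=\|\phi_\mu\|_{L_\infty(I_1\times\dots\times I_d)}$.

**Lemma 3.** *Fix $\eta>0$. Let $S$ be an $\eta$-long grid cube of level $j$, and let $K=S\cap\Omega$.*

(i) *We have $|K|\asymp\prod_iw_i(K)$. For every grid cube $S'$ of level $j'$, we have $|K\cap S'|\lesssim2^{j-j'}|K|$.*

(ii) *For $x\in\Omega$ and $V>0$, the number of $\eta$-long grid cubes $S'\ni x$ with $V\le|S'\cap\Omega|<2V$ is bounded independently of $x$ and $V$.*

(iii) *If $S$ is dyadic and $v\in V_j$, then $|v|\gtrsim\|v\|_{L_\infty(K)}$ on a subset of $K$ of measure at least $\frac34|K|$.*

(iv) *If $S=S_\mu$ and $0<u\le\infty$, then $\|\phi_\mu\|_{L_u(B\cap S)}\asymp\|\phi_\mu\|_{L_u(\Omega)}\asymp a_\mu|K|^{1/u}$.*

**Proof.** The first claim in (i) follows from $B\cap S\subset K$. For the second, enclose $S'$ in a slab perpendicular to a direction with $w_i\ge\eta2^{-j}$.

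Since $L$ is odd, each $k$ satisfies $k\equiv2^jk^0\pmod L$ for some $k^0\in\{0,\dots,L-1\}^d$. The cubes $S_{j,k}$ therefore split into the $L^d$ nested grids formed by the cubes $k^0+L2^{-j}(n+(0,1)^d)$. This is the device of the three lattice theorem, see [13]. Applying (i) within each of these grids and within the dyadic grid gives (ii).

By (E), each $I_i$ in (iii) lies in a dyadic interval of comparable length, at most $2^{-j}$. Lemma 1(ii), applied to their product, gives (iii).

For (iv), estimate each factor of $\phi_\mu$ on the corresponding side of $B\cap S$. If $w_i<c_\eta2^{-j}$, use (E) and (10). Otherwise that side has length $\gtrsim2^{-j}$, and both the $L_u$-mean and the supremum of the factor are comparable to one. ∎

### 4.2 is now complete; we turn to the coefficients

### 4.4 Stability and the removal of short indices

The next lemma is a counterpart, for scaling functions, of the stability of normalized B-splines in [15].

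**Lemma 4.** *There is an $\eta_0>0$ with the following property. Let $\mu$ be long, of level $j$, and let $v=\sum_\nu c_\nu\phi_\nu\in V_j$. Then there is an $\eta_0$-long dyadic cube $Q$ of level $j$ with $\overline Q\cap\overline{S_\mu}\neq\emptyset$ and*
$$|Q\cap\Omega|\gtrsim|\Omega_\mu|,\qquad |c_\mu|\,a_\mu\lesssim\|v\|_{L_\infty(Q\cap\Omega)}.$$

**Proof.** Take $B=\prod J_i$ and $c=c_{1/2}$ from Lemma 2, and rescale so that $\mu=(0,0)$. We construct sets $U_i\subset J_i$ such that every univariate sum $v=\sum_kc_k\phi(\cdot-k)$ satisfies
$$|c_0|\,\|\phi\|_{L_\infty(I_i)}\lesssim\|v\|_{L_\infty(U_i)}. \tag{14}$$

If $w_i\ge c/2$, let $U_i\subset J_i\cap(0,L)$ be an interval of length $\gtrsim1$ containing no integer. Then (14) follows from Lemma 1.

If $w_i<c/2$, we use (E). The two endpoints are treated alike, so assume $I_i=(0,w_i)$. Put $U_i=(-c/2,0)\cup(0,cw_i)$. By Lemma 1, the values of $v$ on the first interval control $c_{-L},\dots,c_{-1}$. On the second interval, $c_0\phi=v-\sum_{k=1-L}^{-1}c_k\phi(\cdot-k)$. Now (10) gives (14).

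Applying (14) in each variable bounds $|c_\mu|a_\mu$ by a constant times the supremum of $|v|$ on $\prod U_i$. This set consists of at most $2^d$ boxes in $\Omega$, each with sides $\gtrsim w_i$ and each contained in one dyadic unit cube. Choose the cube containing the box with the largest supremum. ∎

A finitely supported sequence $c$ on $\nabla$ *represents* the function $\sum c_\mu\phi_\mu|_\Omega$. Let $\mathbf 1_\mu$ be the unit sequences. Let $H$ be the refinement operator: $H\mathbf 1_\mu$ is the representation of $\phi_\mu$ by its children obtained from (3).

**Lemma 5.** *There is a linear map $T$ on finitely supported sequences which preserves the represented function and satisfies*
$$T\mathbf 1_\mu=\mathbf 1_\mu\quad(\mu\text{ long}),\qquad T\mathbf 1_\mu=TH\mathbf 1_\mu\quad(\mu\text{ short}). \tag{15}$$
*Each $T\mathbf 1_\mu$ is supported on a bounded number of long indices $\nu$, all with $S_\nu\subset S_\mu$. For long $\mu$, the entries $m_{\nu\mu}$ of $TH\mathbf 1_\mu$ satisfy*
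$$|m_{\nu\mu}|\,\|\phi_\nu\|_{L_p(\Omega)}\lesssim2^{-(j(\nu)-j(\mu))/p}\,\|\phi_\mu\|_{L_p(\Omega)}. \tag{16}$$

**Proof.** *Step 1.* Define $T$ by refining short terms repeatedly and leaving long terms unchanged. By Lemma 2(ii), the sets along an infinite chain of short indices would eventually equal one nonempty open set. This is impossible, since their diameters tend to zero. By König's lemma the process terminates.

Suppose a short index has the set $K$, and let $2^{-n}$ be the smallest power of two exceeding $D(K)$. Any cut of $K$ takes place at a point of $2^{-n}\mathbb Z$, and each projection of $K$ contains at most one such point. So the children of all short indices with set $K$ have at most $3^d$ different sets. By Lemma 2(ii), only a bounded number of sets $K$ occur in computing $T\mathbf 1_\mu$.

If $\nu$ is a long child of a short index with set $K$, then $2^{-j(\nu)-1}\le D(K)<2^{-j(\nu)}$, and $S_\nu$ meets $K$. For each $K$ this leaves a bounded number of possibilities.

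*Step 2.* Let $\mu$ be long, and compute $TH\mathbf 1_\mu$ level by level. Let $v_n\in V_n$ be the sum still to be processed at level $n$. On $\Omega$ we have
$$v_{j(\mu)+1}=\phi_\mu,\qquad v_{n+1}=v_n-\sum_{j(\nu)=n}m_{\nu\mu}\phi_\nu .$$
The numbers $m_{\nu\mu}$ in this sum are the coefficients of $v_n$ at the long indices. Lemma 4 gives $|m_{\nu\mu}|a_\nu\lesssim\|v_n\|_{L_\infty(\Omega)}$.

Only a bounded number of terms are ever subtracted, so $\|v_n\|_{L_\infty(\Omega)}\lesssim a_\mu$ for all $n$. Thus $|m_{\nu\mu}|a_\nu\lesssim a_\mu$, and (16) follows from Lemma 3(i) and (iv). ∎

### 4.5 Proofs of Theorems 5 and 2

**Proof of Theorem 5.** Let $\alpha$ represent $g$, with support $\Lambda\subset\nabla$ and $\#\Lambda\le m$. Put $c=\sum_{n\ge0}H^n\alpha$. Then $\alpha=c-Hc$, and the part of $c$ on level $j$ represents
$$g_j:=\sum_{j(\lambda)\le j}\alpha_\lambda\phi_\lambda .$$
The maps $H$ and $T$ never lower the level, and each level is finite. Hence they act on arbitrary sequences, each entry being a finite sum.

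*Step 1. Covered cubes.* Call an $\eta_0$-long dyadic cube $Q$ of level $j$ *covered* if the sets $S_\lambda$ with $\lambda\in\Lambda$ and $j(\lambda)>j$ cover more than half of $Q\cap\Omega$. Each $S_\lambda$ meets a bounded number of cubes on each coarser level. By Lemma 3(i), the number of covered cubes is
$$\lesssim\sum_{\lambda\in\Lambda}\ \sum_{j<j(\lambda)}2^{j-j(\lambda)}\le m .$$

*Step 2. The other cubes.* For an $\eta_0$-long dyadic cube $Q$ of level $j$ which is not covered, put
$$y_Q:=|Q\cap\Omega|^{1/p}\|g_j\|_{L_\infty(Q\cap\Omega)}.$$
We have $g=g_j$ on at least half of $Q\cap\Omega$. By Lemma 3(iii), there is a $c_0>0$ such that $|g|^p|Q\cap\Omega|\ge c_0\,y_Q^p$ on at least a quarter of that set. Lemma 3(ii) now gives, for $y>0$,
$$\#\{Q:y_Q>y\}\le4\int_\Omega\ \sum_{\substack{Q\ni x,\ Q\ \eta_0\text{-long}\\ |g(x)|^p|Q\cap\Omega|\ge c_0y^p}}\frac{1}{|Q\cap\Omega|}\,dx\lesssim y^{-p}\|g\|_{L_p(\Omega)}^p. \tag{17}$$

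*Step 3. The new representation.* Call $\mu$ *exceptional* if $\overline{S_\mu}$ meets the closure of a covered cube of the same level. There are $O(m)$ such indices. Write $c=c'+c''$, where $c''$ is the part on the exceptional indices, and set
$$\beta:=T\big(\alpha-(c''-Hc'')\big).$$
The sequence $c''-Hc''$ has $O(m)$ entries and represents zero. Hence $\beta$ has $O(m)$ entries, all at long indices, and represents $g$.

On the other hand, $\beta=T(c'-Hc')$. By (15), all short indices cancel from this expression:
$$\beta=\sum_{\mu\ \mathrm{long}}c'_\mu\,(\mathbf 1_\mu-TH\mathbf 1_\mu). \tag{18}$$

*Step 4. The estimate.* For long $\mu$ put $b_\mu=\beta_\mu\|\phi_\mu\|_{L_p(\Omega)}$ and $\gamma_\mu=c'_\mu\|\phi_\mu\|_{L_p(\Omega)}$. If $\gamma_\mu\ne0$, Lemma 4 gives $|\gamma_\mu|\lesssim y_Q$ for a neighbouring cube $Q$ of the same level, which is not covered. Each cube is used boundedly often. Thus (17) yields $\|\gamma\|_{\ell_{p,\infty}}\lesssim\|g\|_{L_p(\Omega)}$.

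By (18) and (16), $b=\gamma-N\gamma$ for a matrix $N$ with $|N_{\nu\mu}|\lesssim2^{-(j(\nu)-j(\mu))/p}$. Its entries vanish unless $S_\nu\subset S_\mu$. Each column has boundedly many nonzero entries, and each row has boundedly many on every level. So $N$ is bounded on $\ell_1$ and on $\ell_\infty$, and by interpolation on $\ell_{p,\infty}$. This proves (9). ∎

**Proof of Theorem 2.** *Step 1. Sufficiency.* We use the usual argument for wavelet sums, compare [17]. Let $\Lambda$ be a finite set of long indices. By Lemma 3(ii) and (iv), on $\Omega$ we have
$$\Big(\sum_{\mu\in\Lambda}|\tilde\phi_\mu|\Big)^p\lesssim\max_{\mu\in\Lambda}\frac{\chi_{\Omega_\mu}}{|\Omega_\mu|}.$$
The integral of the right-hand side is at most $\#\Lambda$.

Order a sequence $b$ on the long indices by decreasing modulus, and split it into blocks of length $2^n$. The $n$-th block of $\sum b_\mu\tilde\phi_\mu$ has norm $\lesssim2^{n/p}b^*_{2^n}$, where $b^*$ is the decreasing rearrangement. Hence $b\mapsto\sum b_\mu\tilde\phi_\mu$ is bounded from $\ell_u$ to $L_p(\Omega)$ for $u<p$, with unconditional convergence. For $b\in\ell_{\tau,q}(\Gamma)$, the sum lies in $\mathcal A^r_q(L_p(\Omega),\Phi)$ by (4) and (B). So does $F|_\Omega$, by restriction.

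*Step 2. Necessity.* Write $f=\sum_ng_n$ as in (B), and fix $u$ with $\tau<u<p$. Theorem 5 provides coefficient sequences $b^{(n)}$ for the $g_n$, with $O(2^n)$ entries and
$$\|b^{(n)}\|_{\ell_u}\lesssim2^{n(1/u-1/p)}\|g_n\|_{L_p(\Omega)}.$$
By (B) and (C), $b=\sum_nb^{(n)}$ satisfies $\|b\|_{\ell_{\tau,q}}\lesssim\|f\|_{\mathcal A^r_q}$. By Step 1, $f=\sum_{\mu\text{ long}}b_\mu\tilde\phi_\mu$.

It remains to treat $F:=\sum_{\mu\notin\Gamma}b_\mu\tilde\phi_\mu$ as a series on $\mathbb R^d$. For a long index $\mu\notin\Gamma$ of level $j$, property (E) gives $\rho(\Omega_\mu)\gtrsim2^{-j}$. Hence $\|\phi_\mu\|_{L_p(\Omega)}\asymp2^{-jd/p}$.

The expansion of $\tilde\phi_\mu$ in the $L_p$-normalized basis $\Phi$ involves only levels $j-n$ with $n\ge0$. On level $j-n$ it has $O(1)$ coefficients, of size $O(2^{-nd(1-1/p)})$. For fixed $n$, each basis element occurs for $O(2^{nd})$ indices $\mu$. The corresponding matrix therefore has quasi-norm
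$$\lesssim2^{-nd(1-1/p)}\,2^{nd(1-1/u)_+}$$
on $\ell_u$. This decays geometrically for every $0<u<p$. Summation and real interpolation show that the wavelet coefficients of $F$ are bounded in $\ell_{\tau,q}$ by $C\|b\|_{\ell_{\tau,q}}$. Now (A) completes the proof. ∎

### 4.6 Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Write $\rho_\mu:=\rho(\Omega_\mu)$.

*Step 1. Reduction of (7) to $\eta_1$-long cubes, where $\eta_1:=1/(d2^{d+1})$.* Let $K=Q\cap\Omega$, and choose $j$ with $2^{-j-1}<D(K)\le2^{-j}$. Some dyadic cube $Q'\subset Q$ of level $j$ contains at least the fraction $2^{-d}$ of $K$. By convexity, sections of $K$ perpendicular to the $i$-th axis have measure at most $d|K|/w_i(K)$. Hence $Q'$ is $\eta_1$-long. Since $\rho(Q'\cap\Omega)\le\rho(K)$, inequality (7) for $Q'$ implies it for $Q$, with constant $2^dC$.

*Step 2. Necessity.* Let $Q$ be $\eta_1$-long, of level $j$, and fix $x^0\in K=Q\cap\Omega$. Choose $S_\mu\supset Q$ of level $j$ sharing with $Q$ a vertex nearest to $x^0$. The homothety with centre $x^0$ and ratio $1/(2L)$ maps $\Omega_\mu$ into $K$, so $\rho_\mu\le2L\rho(K)$. It therefore suffices to prove
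$$|\Omega_\mu|\lesssim\rho_\mu^{\theta d}. \tag{19}$$

This is clear if $\rho_\mu\ge c_{\eta_1}2^{-j}/(M+1)$. Otherwise apply (E) in a direction $i$ with $w_i(\Omega_\mu)=\rho_\mu$. The set $\Omega_\mu$ lies within $\rho_\mu$ of a face of $S_\mu$, and $B$ extends more than $M\rho_\mu$ beyond that face. By (4), $\tilde\phi_\mu$ has quasi-norm one in the approximation space. By (6), its restriction to $\Omega$ has an extension $F$ with $\|F\|_{B^{\theta s}_{\tau,\tau}}\lesssim1$.

Let $h=\pm\rho_\mu e_i$ point outwards through the face. Then $|\Delta_h^MF|=|\tilde\phi_\mu|$ on $B\cap S_\mu$. Lemma 3(iv) gives
$$|\Omega_\mu|^{s/d}\asymp\|\tilde\phi_\mu\|_{L_\tau(B\cap S_\mu)}\lesssim\rho_\mu^{\theta s},$$
which is (19).

*Step 3. Sufficiency.* Assume (7). One of the $L^d$ dyadic cubes of level $j(\mu)$ in $S_\mu$ contains at least the fraction $L^{-d}$ of $\Omega_\mu$. So (19) holds for all $\mu\in\nabla$. By Theorem 2 and (1), we only have to extend $\sum_{\mu\in\Gamma}b_\mu\tilde\phi_\mu$ for $b\in\ell_\tau$.

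Let $\Gamma_n$ consist of the $\mu\in\Gamma$ with $2^{-n}\le\rho_\mu<2^{1-n}$. For these $n>j(\mu)$. Refine $\tilde\phi_\mu$ to level $n$ and discard the indices outside $\nabla$. By Lemma 3(i), $O(2^{nd}|\Omega_\mu|)$ terms $\phi_\nu$ remain. By orthogonality, (E) and (10), their coefficients are
$$\lesssim\|\tilde\phi_\mu\|_{L_\infty(S_\nu)}\lesssim a_\mu/\|\phi_\mu\|_{L_p(\Omega)}\asymp|\Omega_\mu|^{-1/p}.$$
Summing over $\Gamma_n$, we obtain an extension $F_n=\sum_\nu\alpha_\nu\phi_\nu\in V_n$ of $\sum_{\mu\in\Gamma_n}b_\mu\tilde\phi_\mu$.

Group the indices in $\Gamma_n$ according to $V\le|\Omega_\mu|<2V$, where $V$ is a power of two. If $\mu$ contributes to $\alpha_\nu$, then $\emptyset\ne\Omega_\nu\subset\Omega_\mu$. By Lemma 3(ii), each $\alpha_\nu$ receives boundedly many contributions from one group. The part $\alpha^V$ of $\alpha$ coming from this group therefore satisfies
$$2^{-nd/\tau}\|\alpha^V\|_{\ell_\tau}\lesssim V^{s/d}\|b\|_{\ell_\tau(\Gamma_n)}.$$
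By (19), only $V\lesssim2^{-n\theta d}$ occur. We sum the geometric series and use $\phi\in C^M$ to get
$$\|\Delta_h^MF_n\|_{L_\tau}\lesssim\min(1,2^n|h|)^M\,2^{-n\theta s}\|b\|_{\ell_\tau(\Gamma_n)}.$$
The same bound without the minimum holds for $\|F_n\|_{L_\tau}$. Since $0<\theta s<M$, the discrete Hardy inequalities give $\|\sum_nF_n\|_{B^{\theta s}_{\tau,\tau}}\lesssim\|b\|_{\ell_\tau}$. ∎

**Proof of Corollary 1.** We check (7) with $\theta=1$ for small cubes of side $\ell$.

(i) The arithmetic condition says that $\rho(Q\cap\Omega)\gtrsim\ell$ for all such cubes, which implies (7). Conversely, a cube meeting only one face of the box has $|Q\cap\Omega|=\ell^{d-1}\rho(Q\cap\Omega)$. So (7) forces $\rho(Q\cap\Omega)\gtrsim\ell$. The condition holds for rational endpoints. It fails almost everywhere, because almost every number is irrational and has arbitrarily long runs of binary zeros.

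(ii) By Step 1 above we may assume that $Q$ is $\eta_1$-long and meets the boundary. In the notation of the proof of Lemma 2, $w_1\gtrsim\ell$. The concave function $\gamma$ is monotone on at least half of $I$, and its slopes are bounded away from zero. Hence $w_2\gtrsim\ell$ as well. ∎

### 4.7 Proof of Theorem 4

*Step 1. The criterion.* Let the ball have centre $y$ and radius $R$. For a small dyadic cube $Q$ of side $\ell=2^{-j}$ meeting it, let $z\in\overline Q$ be nearest to $y$. Put
$$u_i=|z_i-y_i|,\qquad \varepsilon=R^2-\sum_iu_i^2,\qquad t_i=\max(u_i,\varepsilon/\ell).$$
Number the coordinates so that $u_1\ge\dots\ge u_d$.

It suffices to test (7) on $\eta_1$-long cubes, for which $\varepsilon\gtrsim\ell^2$. If $\varepsilon>\ell$, then (12) gives $\rho(Q\cap\Omega)\asymp\ell$ and (7) holds. In the range $\ell^2\lesssim\varepsilon\lesssim\ell$ we have $u_1\asymp t_1\asymp1$, $w_i\asymp\varepsilon/t_i$ and $\rho(Q\cap\Omega)\asymp\varepsilon$. There (7) becomes
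$$t_1\cdots t_d\gtrsim\varepsilon^{(1-\theta)d}. \tag{20}$$
Since $t_i\gtrsim\sqrt\varepsilon$ and $t_1\asymp1$, this holds for $\theta\le(d+1)/(2d)$.

For $1\le n\le d$ define
$$\xi_n:=2^{1-n},\qquad E_n(\xi):=d-2+\xi_n-(d-n)\xi,\qquad \kappa:=\max_n\frac{E_n(\xi_n)}{2-\xi_n}.$$
The last quotient equals $\frac{d-2}2+\frac{n-d/2}{2^n-1}$. Hence $\kappa=(1-\theta_d)d>0$.

*Step 2. Failure for $\theta>\theta_d$.* We approximate $R^2$ greedily by squares, as Bambah and Chowla [1] did for two squares. Fix an $n$ attaining the maximum $\kappa$, and put $\varepsilon_0=R^2$. For $k=1,\dots,n$ choose $v_k\in\ell\mathbb Z$ with
$$\ell\le\sqrt{\varepsilon_{k-1}}-(v_k-y_k)<2\ell,$$
and set $\varepsilon_k:=\varepsilon_{k-1}-(v_k-y_k)^2$. For small $\ell$, induction gives $v_k-y_k\asymp\ell^{1-\xi_k}$ and $\varepsilon_k\asymp\ell^{2-\xi_k}$.

Take a dyadic cube whose first $n$ sides are $(v_k,v_k+\ell)$ and whose other sides contain the corresponding $y_k$ in their closures. For this cube $\varepsilon\asymp\ell^{2-\xi_n}$ and
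$$t_1\cdots t_d\asymp\ell^{E_n(\xi_n)}\asymp\varepsilon^\kappa.$$
Letting $\ell\to0$ contradicts (20) when $\theta>\theta_d$. This proves (i).

*Step 3. Almost every centre.* Fix $\delta>0$. We claim that, for almost every $y$, all sufficiently small cubes in the range of Step 1 satisfy
$$t_1\cdots t_k\,t_{k+1}^2\gtrsim\ell^{k+\delta},\qquad k=1,\dots,d-1. \tag{21}$$

Let $v$ be a vertex of $Q$ nearest to $z$, and put $x=v-y$. If $u_i>0$, then $|x_i|=u_i$. Otherwise $|x_i|\le\ell$. Since $\ell^2\lesssim\varepsilon\lesssim t_d^2$, we obtain
$$|x_1|\asymp1,\qquad |x_i|\lesssim t_i,\qquad \Big|R^2-\sum_{i\le k}x_i^2\Big|\lesssim t_{k+1}^2.$$
Fix the order of the coordinates and, up to a factor two, the numbers $t_i$. There are $O(j^d)$ choices. For each choice, $(x_1,\dots,x_k)$ lies in a fixed set of measure $\lesssim t_1\cdots t_kt_{k+1}^2$.

Let $y$ be uniformly distributed in a unit cube. The probability that $\ell\mathbb Z^k-(y_1,\dots,y_k)$ meets this set is at most $\ell^{-k}$ times its measure. So the probability that some cube of level $j$ has $t_1\cdots t_kt_{k+1}^2<\ell^{k+\delta}$ is $O(j^d2^{-j\delta})$. The Borel-Cantelli lemma proves the claim. We apply it to a sequence $\delta\to0$.

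*Step 4. Conclusion of (ii).* Put $\pi_k=\ell^{2-k}t_1\cdots t_k$. Then $\pi_1\asymp\ell$, and (21) reads $\pi_{k+1}^2\gtrsim\ell^\delta\pi_k$. By induction, $\pi_n\gtrsim\ell^{\xi_n+\delta}$. Write $\varepsilon\asymp\ell^{2-\xi}$ with $0\le\xi\le1$. Using $t_i\gtrsim\ell^{1-\xi}$ for $i>n$, we find
$$t_1\cdots t_d\gtrsim\ell^{E_n(\xi)+\delta},\qquad n=1,\dots,d.$$

For $n<d$ we have $E_n(\xi_{n+1})=E_{n+1}(\xi_{n+1})$. So the linear inequality $E_n(\xi)\le\kappa(2-\xi)$ holds at both ends of $[\xi_{n+1},\xi_n]$, and hence throughout this interval. On $[0,\xi_d]$ it holds with $n=d$, because $E_d$ is constant. Therefore $t_1\cdots t_d\gtrsim\varepsilon^{\kappa+\delta}$. This gives (20) for every $\theta<\theta_d$.

*Step 5. The unit disc.* Here $u_1\in\ell\mathbb Z$ and $u_1<1$. Thus
$$\ell\le1-u_1^2=\varepsilon+u_2^2\lesssim t_2^2 .$$
This is (21) with $\delta=0$, and Step 4 gives (20) for $\theta\le\theta_2=5/6$. Together with (i), this proves (iii). ∎
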